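# Elementary Loops as Gaps between Models of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gebser, Lee and Lierler proved that a model of a finite propositional disjunctive program, formed from the atoms of the program, is stable iff it satisfies the loop formulas of the elementary loops. They also proved that shifting preserves the stable models of such a program if it is Head-Elementary-loop-Free (HEF). We give short proofs of both theorems directly from the definitions. The proofs rest on one observation: the difference between such a model and a maximal smaller model of its reduct is an elementary loop. Applied to the whole program, the observation yields the first theorem, including its refinement to maximal elementary loops. Applied to the rules with at most one true head atom, it yields the second, without any analysis of the loops of the shifted program. We also recover the description of minimal unfounded sets by elementary loops and, for HEF programs, the characterizations of stability by inherent tightness and by a fixpoint test.

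## 1 Introduction

Lin and Zhao (2004) showed that the stable models of a nondisjunctive program can be described in classical logic by adding loop formulas to its completion. Lee and Lifschitz (2003) carried this result over to disjunctive programs. Lee (2005) then connected it with the older description of stability by unfounded sets (Saccà and Zaniolo 1990; Leone et al. 1997).

Not every loop is needed. Gebser and Schaub (2005) singled out the elementary loops of a nondisjunctive program and proved that their loop formulas suffice. Gebser, Lee and Lierler (2006; 2007; 2011) developed this idea for finite propositional disjunctive programs, with two principal results. The first is a theorem on loop formulas in which only elementary loops are considered, or even only certain maximal ones together with the singletons. The second concerns HEF programs, in which no elementary loop contains two atoms of one head. Such a program keeps its stable models when disjunction is eliminated by shifting. This extends the theorem of Ben-Eliyahu and Dechter (1994) on head-cycle-free programs. We refer to the journal article of 2011 as GLL and use the numbering of its arXiv version.

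In this article, we prove both results in full and assume no theorem on loop formulas or unfounded sets. Elementary loops are defined by four conditions on the head and the body of a rule. We observe that, for the relevant rules, these conditions describe a rule that is true in the smallest and the largest of three nested sets and false in the middle one. So if no model of the reduct lies between two nested ones, their difference is an elementary loop. The theorem on loop formulas follows at once. For the theorem on shifting, we apply the same fact to a *subprogram* of the given program. This replaces the comparison between the elementary loops of a program and those of its shifted variant, on which the proof in GLL is built.

Section 2 proves the theorem on loop formulas and the characterization of minimal unfounded sets. Section 3 proves the theorem on shifting, and Section 4 draws two further consequences for HEF programs. Section 5 compares the arguments with earlier ones, and Section 6 concludes.

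## 2 Disjunctive Programs

We first fix the terminology. We then express outboundness in terms of satisfaction and derive the results on loop formulas from it. Nondisjunctive programs are covered as a special case.

### 2.1 Background

A *rule* has the form
$$A \leftarrow B, F \tag{1}$$
where the head $A$ and the positive body $B$ are finite, possibly empty, sets of propositional atoms, and $F$ is a finite set of expressions $\mathit{not}\ a$ and $\mathit{not}\ \mathit{not}\ a$. A *program* is a finite set of rules. It is *nondisjunctive* if every head is a singleton.

Sets of atoms serve as interpretations. Heads are read as disjunctions, bodies as conjunctions, and $\mathit{not}$ as negation. In particular,
$$S \text{ violates } A\leftarrow B \quad\text{iff}\quad B\subseteq S \text{ and } A\cap S=\emptyset .$$
The *reduct* $\Pi^X$ consists of the rules $A\leftarrow B$ for all rules (1) of $\Pi$ with $X\models F$. Thus $X$ is a model of $\Pi$ iff it is a model of $\Pi^X$. A model $X$ of $\Pi$ is *stable* if no proper subset of $X$ satisfies $\Pi^X$. A stable model contains only atoms that occur in $\Pi$, since any other atom could be removed. It is therefore finite.

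The *dependency graph* of $\Pi$ has the atoms occurring in $\Pi$ as vertices. Each rule (1) contributes an edge from every atom of $A$ to every atom of $B$. A *loop* is a nonempty set of vertices that induces a strongly connected subgraph. Single vertices count as loops.

The *external support formula* $\mathit{ES}_\Pi(Y)$ is the disjunction of the formulas $B\land F\land\bigwedge_{a\in A\setminus Y}\neg a$ over the rules (1) of $\Pi$ with $A\cap Y\neq\emptyset$ and $B\cap Y=\emptyset$. Hence $X\models \mathit{ES}_\Pi(Y)$ iff some rule *externally supports* $Y$ w.r.t. $X$, in the sense that
$$X\models F,\qquad B\subseteq X\setminus Y,\qquad A\cap(X\setminus Y)=\emptyset,\qquad A\cap Y\neq\emptyset. \tag{2}$$
If there is no such rule, $Y$ is *unfounded* by $\Pi$ w.r.t. $X$. The *loop formula* $\mathit{LF}_\Pi(Y)$ is $\bigwedge_{a\in Y}a\rightarrow \mathit{ES}_\Pi(Y)$. It is false in $X$ exactly when $Y$ is an unfounded subset of $X$.

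The following fact is standard (cf. Leone et al. 1997; Lee 2005).

**Proposition 1.** *For any program $\Pi$, any model $X$ of $\Pi$, and any $Y\subseteq X$, the set $Y$ is unfounded by $\Pi$ w.r.t. $X$ iff $X\setminus Y$ satisfies $\Pi^X$.*

**Proof.** The first three conditions in (2) say that the rule contributes to $\Pi^X$ a rule violated by $X\setminus Y$. They imply the fourth, because $X$ satisfies the rule. ∎

### 2.2 Elementary Loops

The definitions in this subsection, other than that of a gap, come from GLL. For $Z\subseteq Y$, a rule (1) *makes $Z$ outbound in $Y$* if
$$A\cap Z\neq\emptyset,\qquad B\cap(Y\setminus Z)\neq\emptyset, \tag{3}$$
$$A\cap(Y\setminus Z)=\emptyset,\qquad B\cap Z=\emptyset. \tag{4}$$
A nonempty set $Y$ is *elementary for* $\Pi$ if each of its nonempty proper subsets is made outbound in $Y$ by some rule of $\Pi$. If, moreover, its atoms occur in $\Pi$, it is an *elementary loop* of $\Pi$. We record three immediate properties.

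- **(E1)** A set that is elementary for a subset of $\Pi$ is elementary for $\Pi$.
- **(E2)** If $Y$ is elementary for $\Pi$ and $|Y|\ge2$, then each $a\in Y$ occurs in a positive body of $\Pi$, as (3) shows for $Z=Y\setminus\{a\}$. So the elementary sets are the elementary loops and the singletons.
- **(E3)** An elementary loop $Y$ is a loop. Indeed, let $Z$ be the set of atoms reachable within $Y$ from a given atom of $Y$. No edge leads from $Z$ to $Y\setminus Z$, so no rule satisfies (3), and $Z=Y$.

Let $\Pi_{X,Y}$ be the set of rules (1) of $\Pi$ such that $X\models B,F$ and $A\cap(X\setminus Y)=\emptyset$. The next proposition translates outboundness into truth values.

**Proposition 2.** *For any program $\Pi$, any sets $Z\subseteq Y\subseteq X$ of atoms, and any rule (1) of $\Pi$ with $X\models F$, the following are equivalent:*

- *the rule belongs to $\Pi_{X,Y}$ and makes $Z$ outbound in $Y$;*
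- *$A\leftarrow B$ is violated by $X\setminus Z$ and satisfied by both $X\setminus Y$ and $X$.*

**Proof.** The set $X\setminus Z$ is the union of $X\setminus Y$ and $Y\setminus Z$. So it violates $A\leftarrow B$ iff the rule belongs to $\Pi_{X,Y}$ and (4) holds. In that case, $X$ satisfies $A\leftarrow B$ iff $A$ meets $Z$, and $X\setminus Y$ satisfies it iff $B$ meets $Y\setminus Z$. These two conditions are (3). ∎

Let $X$ be a model of $\Pi$. We call $Y\subseteq X$ a *gap* of $\Pi$ at $X$ if $X\setminus Y$ is maximal among the proper subsets of $X$ that satisfy $\Pi^X$. A finite model that is not stable always has a gap.

**Proposition 3.** *For any program $\Pi$ and any model $X$ of $\Pi$, every gap $Y$ of $\Pi$ at $X$ is elementary for $\Pi_{X,Y}$, and hence for $\Pi$.*

**Proof.** Let $Z$ be a nonempty proper subset of $Y$. By maximality, $X\setminus Z$ violates a rule of $\Pi^X$. Both $X\setminus Y$ and $X$ satisfy that rule, so Proposition 2 applies. ∎

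This is all that the theorem on loop formulas requires. The equivalence of conditions (a)–(c) below is due to Lee (2005), and condition (d) is from GLL.

**Theorem 1** (GLL, Theorem 1). *For any program $\Pi$ and any model $X$ of $\Pi$ whose atoms occur in $\Pi$, the following are equivalent:*

- **(a)** *$X$ is stable;*
- **(b)** *$X\models\mathit{LF}_\Pi(Y)$ for every nonempty set $Y$ of atoms occurring in $\Pi$;*
- **(b′)** *no nonempty subset of $X$ is unfounded by $\Pi$ w.r.t. $X$;*
- **(c)** *$X\models\mathit{LF}_\Pi(Y)$ for every loop $Y$ of $\Pi$;*
- **(d)** *$X\models\mathit{LF}_\Pi(Y)$ for every elementary loop $Y$ of $\Pi$.*

**Proof.** By Proposition 1, $\mathit{LF}_\Pi(Y)$ is false in $X$ iff $Y\subseteq X$ and $X\setminus Y$ satisfies $\Pi^X$. So (a), (b) and (b′) say the same thing. Clearly (b) implies (c), and (c) implies (d) by (E3). If (a) fails, take a gap at $X$. Its loop formula is false in $X$, and it is an elementary loop by Proposition 3. So (d) fails. ∎

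For illustration, take the following program $\Pi_1$, an example from GLL:
$$p\leftarrow r\qquad\quad q\leftarrow r\qquad\quad r\leftarrow p,q\qquad\quad p\,;q\leftarrow$$
It is its own reduct, and its models are $\{p\}$, $\{q\}$ and $X=\{p,q,r\}$. The gaps at $X$ are $\{q,r\}$ and $\{p,r\}$. Each is an elementary loop whose loop formula refutes the stability of $X$.

### 2.3 Elementarily Unfounded Sets

A set $Y$ of atoms occurring in $\Pi$ is *elementarily unfounded* by $\Pi$ w.r.t. $X$ if it is unfounded and is either a singleton or an elementary loop of $\Pi_{X,Y}$. By (E2), the latter requirement just says that $Y$ is elementary for $\Pi_{X,Y}$. The same gap as before yields the remaining conditions of the theorem.

**Theorem 1 (continued).** *Under the same assumptions, each of the following is also equivalent to (a):*

- **(e)** *$X\models\mathit{LF}_\Pi(Y)$ whenever $Y$ is a singleton whose atom occurs in $\Pi$, or $Y$ is maximal among the sets $W$ that are elementary loops of $\Pi_{X,W}$;*
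- **(e′)** *no subset of $X$ is elementarily unfounded by $\Pi$ w.r.t. $X$.*

**Proof.** Both conditions follow from (b). If (a) fails, take a gap $Y$ at $X$. By Propositions 1 and 3, it is elementarily unfounded, so (e′) fails. Its loop formula is false in $X$, so (e) fails if $Y$ is a singleton.

Otherwise $Y$ is an elementary loop of $\Pi_{X,Y}$, and it remains to check maximality. Suppose that $Y\subsetneq W$, where $W$ is an elementary loop of $\Pi_{X,W}$. Then $W\subseteq X$ by (E2), and a rule of $\Pi_{X,W}$ makes $Y$ outbound in $W$. By Proposition 2, $X\setminus Y$ violates $\Pi^X$, which is impossible for a gap. ∎

For nondisjunctive programs, GLL write $\Pi_{X,X}$ in place of $\Pi_{X,Y}$ and $\Pi_{X,W}$. This changes nothing. A nondisjunctive rule that makes a set outbound in $Y$ has its head in $Y$, so it belongs to $\Pi_{X,Y}$ iff it belongs to $\Pi_{X,X}$. The two versions thus agree on sets of two or more atoms, and singletons are admitted in both.

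In the next theorem, $X$ need not be a model.

**Theorem 2** (GLL, Theorem 2). *For any program $\Pi$ and any set $X$ of atoms, the elementarily unfounded sets are exactly the minimal ones among the nonempty unfounded sets of atoms occurring in $\Pi$, where unfoundedness is by $\Pi$ w.r.t. $X$.*

**Proof.** Let $Y$ be a nonempty unfounded set of atoms occurring in $\Pi$. We show that $Y$ is minimal iff it is elementary for $\Pi_{X,Y}$. A singleton has both properties, so let $|Y|\geq2$.

*Case 1: there is an atom $a\in Y\setminus X$.* Then $a$ occurs in no positive body that is true in $X$. By (E2), $Y$ is not elementary for $\Pi_{X,Y}$. Nor is $Y$ minimal, because a rule externally supporting $Y\setminus\{a\}$ would externally support $Y$.

*Case 2: $Y\subseteq X$.* A rule violated by $X$ has no head atom in $X$, so it neither externally supports a subset of $Y$ nor makes one outbound. Discarding such rules, we may assume that $X$ is a model. By Proposition 1, $X\setminus Y$ then satisfies $\Pi^X$. By Proposition 2, a subset $Z$ of $Y$ is made outbound in $Y$ by a rule of $\Pi_{X,Y}$ iff $X\setminus Z$ violates $\Pi^X$. By Proposition 1 again, this holds iff $Z$ is not unfounded. ∎

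## 3 Head-Elementary-Loop-Free Programs

A program $\Pi$ is *HEF* if no elementary loop of $\Pi$ contains two atoms of the same head. By (E2), no set that is elementary for $\Pi$ does so either. By (E1), subsets of an HEF program are HEF.

The *shifted variant* $\Pi_{\mathit{sh}}$ (Gelfond et al. 1991) has, in place of each rule (1) with $|A|>1$, the rules
$$a\leftarrow B,\ F,\ \{\mathit{not}\ b: b\in A\setminus\{a\}\}\qquad(a\in A).$$
The programs $\Pi$ and $\Pi_{\mathit{sh}}$ have the same atoms and the same models.

Let $\Pi[X]$ be the set of rules (1) of $\Pi$ with $|A\cap X|\le 1$. In an HEF program, the other rules play no part in the stability of $X$.

**Proposition 4.** *For any HEF program $\Pi$ and any finite model $X$ of $\Pi$, $X$ is a stable model of $\Pi$ iff it is a stable model of $\Pi[X]$.*

**Proof.** *From left to right:* Suppose that $X$ is not stable for $\Pi[X]$, and let $Y$ be a gap of $\Pi[X]$ at $X$. By Proposition 3 and (E1), $Y$ is elementary for $\Pi$, so it contains at most one atom of any head. A rule outside $\Pi[X]$ has at least two head atoms in $X$, and therefore at least one in $X\setminus Y$. Hence $X\setminus Y$ satisfies not only $(\Pi[X])^X$ but all of $\Pi^X$, and $X$ is not stable for $\Pi$.

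*From right to left:* This holds because $(\Pi[X])^X\subseteq\Pi^X$. ∎

It remains to see that, relative to $X$, shifting amounts to deleting those other rules.

**Theorem 3** (GLL, Theorem 5). *Any HEF program $\Pi$ has the same stable models as $\Pi_{\mathit{sh}}$.*

**Proof.** A stable model of either program is a finite model of both. Let $X$ be such a model. By Proposition 4, it suffices to show that $(\Pi_{\mathit{sh}})^X$ and $(\Pi[X])^X$ are satisfied by the same subsets of $X$.

Consider a rule (1) of $\Pi$. If $X\not\models B,F$, whatever it contributes to the two reducts holds in every subset of $X$. Otherwise $A\cap X\neq\emptyset$, and there are two cases.

- If $|A\cap X|\geq2$, the rule contributes nothing to either reduct.
- If $A\cap X=\{a\}$, it contributes $a\leftarrow B$ to the first reduct and $A\leftarrow B$ to the second. These agree on subsets of $X$. ∎

For instance, the elementary loops of $\Pi_1$ are the three singletons, $\{p,r\}$ and $\{q,r\}$, so $\Pi_1$ is HEF. For $X=\{p,q,r\}$, the subprogram $\Pi_1[X]$ consists of the first three rules. The proper subsets of $X$ that satisfy it are $\emptyset$, $\{p\}$ and $\{q\}$. The first violates the omitted rule $p\,;q\leftarrow$, but the two maximal ones satisfy it, as the proof of Proposition 4 predicts.

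## 4 HEF Programs, Inherent Tightness, and Stability Checking

Two more theorems of GLL now reduce to forward chaining. For a program $\Pi$ and a set $X$ of atoms, let $H$ consist of the rules $a\leftarrow B$ for all rules (1) of $\Pi$ with $X\models B,F$ and $A\cap X=\{a\}$. Let $M$ be the least model of $H$, and note that $M\subseteq X$.

If $X$ is a model of $\Pi$, the case analysis in the last proof shows that $H$ and $(\Pi_{\mathit{sh}})^X$ agree on subsets of $X$. Theorem 3 therefore gives the following.

**Corollary 1.** *For any HEF program $\Pi$, a model $X$ of $\Pi$ is stable iff $M=X$.*

A program is *tight* if its dependency graph has no cycle, not even one of length one. It *supports* $X$ if, for each $a\in X$, it has a rule (1) with $X\models B,F$ and $A\cap X=\{a\}$. A program is *inherently tight* on $X$ if some tight subset of it supports $X$ (Lin and Zhao 2003; GLL).

**Theorem 4** (GLL, Theorem 6). *For any HEF program $\Pi$, a model $X$ of $\Pi$ is stable iff $\Pi$ is inherently tight on $X$.*

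**Proof.** *From left to right:* By Corollary 1, $M=X$. So $X$ can be ordered in such a way that each of its atoms $a$ has a rule $a\leftarrow B$ in $H$ whose body atoms precede $a$. For each $a$, select one rule of $\Pi$ that gives rise to this rule. The selected rules support $X$. In their dependency graph, every edge ends in $X$, and every edge that starts in $X$ leads to an earlier atom. So there is no cycle.

*From right to left:* Take a tight subset of $\Pi$ that supports $X$. If $M\neq X$, some $a\in X\setminus M$ has no edge into $X\setminus M$ in its dependency graph, as that graph is finite and acyclic. The rule supporting $a$ then yields a rule $a\leftarrow B$ of $H$ with $B\subseteq M$. This gives $a\in M$, a contradiction. Hence $M=X$, and Corollary 1 applies. ∎

The test of Leone et al. (1997) starts from $R^0=X$. It obtains $R^{i+1}$ by deleting from $R^i$ each atom $a$ for which $H$ has a rule $a\leftarrow B$ with $B\cap R^i=\emptyset$. The limit is denoted by $R^\omega_{\Pi,X}(X)$.

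**Theorem 5** (GLL, Theorem 7). *For any HEF program $\Pi$ and any set $X$ of atoms occurring in $\Pi$, no nonempty subset of $X$ is unfounded by $\Pi$ w.r.t. $X$ iff $R^\omega_{\Pi,X}(X)=\emptyset$.*

**Proof.** The sets $X\setminus R^i$ are the stages of forward chaining with $H$, so $R^\omega_{\Pi,X}(X)=X\setminus M$. Discarding the rules violated by $X$ preserves $H$, the unfounded subsets of $X$, and the HEF property. We may thus assume that $X$ is a model, and the claim follows from Proposition 1 and Corollary 1. ∎

## 5 Comparison with Earlier Proofs

**Loop formulas.** GLL quote the equivalence of (a)–(c) from Lee (2005). They obtain (d) from three propositions: one transfers external support from a non-outbound subset, one descends to a non-outbound elementary loop, and one turns this into an entailment between loop formulas (their Propositions 2–4). That entailment is of independent interest, but our proof does not need it.

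Conditions (e) and (e′) come from two further calculations, in their Proposition 5 and Theorem 2. The latter examines a minimal unfounded set and implicitly offers a second route to (d). It is the closest precedent for our Proposition 3, which is essentially the same fact stated for complements. We therefore claim no novelty for the extremal choice. The gain in Section 2 is that the single equivalence in Proposition 2 replaces all these calculations.

The pairs $(X\setminus Y,X)$ with $Y$ a gap are the non-total UE-models of Eiter and Fink (2003). Their connection with minimal unfounded sets is due to Gebser, Schaub, Tompits and Woltran (2008). Ji et al. (2014; 2015) gave related alternative definitions of elementary loops, which compare sets of externally supporting rules.

**Shifting.** The programs $\Pi$ and $\Pi_{\mathit{sh}}$ can have different elementary loops, even when $\Pi$ is HEF. GLL therefore prove one transfer result in each direction (their Propositions 7 and 8) and combine these with both (d) and (e′). Our proof of Theorem 3 consists of Propositions 2–4 and the computation of a reduct. It uses no loop formulas, unfounded sets or dependency graphs. Because the gap is taken in a subset of $\Pi$, the only transfer needed is the trivial property (E1). To our knowledge, this derivation is new.

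Several of its ingredients have precedents. The effect of shifting on the models of reducts was determined by Eiter, Fink and Woltran (2007, Section 5.2). Fassetti and Palopoli (2010) state (E1), and they pass to a minimal non-outbound set after deleting a disjunctive rule in order to show that recognizing HEF programs is in coNP. The set $M$ is the "steady set" that Angiulli et al. (2014) use to minimize models of HEF theories.

Finally, GLL prove their Theorems 6 and 7 by locating a non-outbound elementary loop among the atoms not yet derived. Each of these proofs needs their Proposition 3 and a case analysis of its own. Here both theorems are readings of the equation $M=X$.

## 6 Conclusion

For a finite propositional program, a finite model that is not stable has a gap, and every gap is elementary. This fact gives the theorem on elementary loop formulas when applied to the program itself. For an HEF program, it gives the theorem on shifting when applied to the rules with at most one true head atom. We have not revisited the results of GLL on recognizing elementary loops or on bounding loops, on which these theorems do not depend.
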